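# Network-coupled subsystems with local multiplicative noise: Minimal decompositions and a five-eigenvalue threshold on regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Mahajan reduced the linear quadratic control of $n$ identical subsystems, coupled through a symmetric matrix $M$, to one small Riccati equation per distinct eigenvalue of $M$. In this paper, we determine how far this reduction extends when each subsystem has its own multiplicative noise. The Riccati equation reduces to the smallest algebra that contains $I$ and $M$ and is closed under taking diagonals. This reduction is minimal for every $M$. No smaller linear space carries the optimal gains of time-invariant subsystems of all dimensions. With time-varying weights and any fixed subsystem dimension of at least two, no Lipschitz parametrization has fewer unknowns.

On connected regular unweighted graphs there is a sharp threshold. With at most four distinct eigenvalues, one Riccati equation per eigenvalue still suffices. With five, we construct infinitely many pairs of graphs with the same spectrum. Five small Riccati equations solve the problem on the first graph. On the second, for scalar subsystems with time-varying weights, none of the $n(n+1)/2$ centralized unknowns can be saved. For single-input subsystems with noisy actuators, we also show that spectral gains can lose a factor approaching $n$ in the tolerable noise variance.

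## I. Introduction

### A. Motivation

A centralized regulator for $n$ subsystems with $d_x$ states each requires a Riccati equation of dimension $nd_x\times nd_x$. Gao and Mahajan [1] showed that, for identical subsystems on an undirected graph, $L_{\rm dist}+1$ equations of dimension $d_x\times d_x$ are enough. Here $L_{\rm dist}$ counts the distinct non-zero eigenvalues of the coupling matrix. The synthesis therefore depends on the spectrum and not on the size of the network. They extended this result to additive noise, which does not change the optimal gain.

Random parameter variations and unreliable actuators produce noise that scales with the local state or input, and such noise does change the gain. We ask whether a small number of distinct eigenvalues still guarantees a small synthesis problem.

Several lines of work are related. For exchangeable subsystems, low-dimensional Riccati equations are available with multiplicative noise [2]. For deterministic models, invariant subspaces and simultaneous block diagonalization are used in [3], [4]. Reduction to a closed algebra of matrices is familiar from semidefinite programming [5] and graph isomorphism [6], and our upper bound follows that idea. The main new results here are the matching lower bounds and the examples.

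Walk-regular graphs were introduced in [7], and connected regular graphs with four eigenvalues are known to be walk-regular [8]. Irregular graphs with few eigenvalues and many degrees appear in [9]. Our main example modifies the construction of Wallis [10] and Fon-Der-Flaass [11]. Our stabilization results use the stochastic small-gain test [12] and the minimum-energy identity that underlies [13], [14].

### B. Contributions of this paper

- We associate an algebra $\mathfrak A(M)$ with each coupling matrix and reduce the Riccati equation to it. On walk-regular graphs this gives at most $L_{\rm dist}+1$ equations of dimension $d_x\times d_x$, coupled through their average (Theorem 1).
- We show that the reduction is minimal for every $M$ (Theorem 2). The bound for linear representations uses time-invariant subsystems of unrestricted dimension. The bound for nonlinear representations uses one fixed subsystem with $d_x\ge2$ and piecewise constant weights.
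- We construct regular graphs with five eigenvalues for which $\mathfrak A(M)$ is the full matrix algebra. Each has the same spectrum as a regular graph for which $\mathfrak A(M)$ has dimension five (Theorem 3). Five is the least number of eigenvalues for which a connected regular graph can fail to be walk-regular.
- For stabilizable single-input subsystems with actuator noise and no modes on the imaginary axis, gains of the form used in [1] lose at most a factor $n$ in the tolerable noise variance. This is sharp for weighted couplings of rank one. The factor can be at least $\sqrt n/8$ on regular graphs with five eigenvalues (Theorem 4).

### C. Notations and definitions

All matrices are real, $\mathbf 1$ is a vector of ones, and $\rho(\cdot)$ is the spectral radius. For an $n\times n$ matrix $X$, $\Delta(X)$ is its diagonal part. For a matrix with $n\times n$ blocks, $\Delta$ keeps the diagonal blocks, so $\Delta(X\otimes Y)=\Delta(X)\otimes Y$.

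We write $X\circ Y=XY+YX$. A linear space closed under $\circ$ is also closed under $XYX=\frac12[X\circ(X\circ Y)-X^2\circ Y]$, and hence under $XYZ+ZYX$.

A symmetric matrix $M$ is *connected* if its non-zero off-diagonal entries form a connected graph. It is *walk-regular* if every power of $M$ has a constant diagonal. A *regular graph* is always unweighted and has no loops.

## II. System model and problem formulation

### A. System model

Let $M=[m_{ij}]$ be a symmetric $n\times n$ coupling matrix. Node $i$ has state $x_i\in\mathbb R^{d_x}$ and input $u_i\in\mathbb R^{d_u}$. Its network fields are $x_i^{\mathcal G}=\sum_jm_{ij}x_j$ and $u_i^{\mathcal G}=\sum_jm_{ij}u_j$. The dynamics are

$$
dx_i=\big[Ax_i+Bu_i+Dx_i^{\mathcal G}+Eu_i^{\mathcal G}\big]dt+\big[\tilde Ax_i+\tilde Bu_i+\tilde Dx_i^{\mathcal G}+\tilde Eu_i^{\mathcal G}\big]dw_i, \tag{1}
$$

where the $w_i$ are independent standard scalar Brownian motions. Independent additive noise, as in [1], would not affect the gains and is omitted.

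We stack the states and inputs into vectors $x$ and $u$, and set

$$
\mathbf A=I\otimes A+M\otimes D,\qquad \mathbf B=I\otimes B+M\otimes E .
$$

For each distinct eigenvalue $\lambda$ of $M$, including zero if it occurs, let $\Pi_\lambda$ be the eigenprojection and $m_\lambda$ the multiplicity. Put $A_\lambda=A+\lambda D$ and $B_\lambda=B+\lambda E$. The matrices $\tilde{\mathbf A},\tilde{\mathbf B},\tilde A_\lambda,\tilde B_\lambda$ are defined in the same way.

A gain is *spectral* if it has the form $\sum_\lambda\Pi_\lambda\otimes K^\lambda$. The optimal gains of [1] are spectral.

### B. System performance and control objectives

**Problem 1.** Find an adapted square-integrable input that minimizes

$$
\mathbb E\Big[\int_0^T\big(x^\top(G\otimes Q(t))x+u^\top(H\otimes R(t))u\big)dt+x(T)^\top(G\otimes Q_T)x(T)\Big].
$$

The problem is *time-invariant* if $Q$ and $R$ are constant.

For the infinite horizon we consider single-input subsystems with noisy actuators:

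$$
dx_i=\big[Ax_i+Dx_i^{\mathcal G}\big]dt+Bu_i\,(dt+\sigma\,dw_i),\qquad d_u=1. \tag{2}
$$

**Problem 2.** Let $\sigma^2_{\rm opt}$ be the supremum of the values $\sigma^2$ for which some constant feedback $u=-Kx$ makes (2) exponentially stable in mean square. Let $\sigma^2_{\rm spec}$ be the same supremum over spectral gains. Compare the two.

### C. Assumptions on the model

Problem 1 is studied under (A0) and (A1), and Problem 2 under (A2).

- **(A0)** $G\succeq0$ and $H\succ0$ are polynomials in $M$. Their eigenvalues on the range of $\Pi_\lambda$ are denoted by $q_\lambda$ and $r_\lambda$.
- **(A1)** $Q(t)\succeq0$ and $R(t)\succ0$ are piecewise constant, and $Q_T\succeq0$.
- **(A2)** Each pair $(A_\lambda,B)$ is stabilizable, no $A_\lambda$ has an eigenvalue on the imaginary axis, and some $A_\lambda$ is unstable.

## III. Decomposition of the system

By stochastic linear quadratic theory [15, Ch. 6], Problem 1 has the unique optimal feedback $u=-K(t)x$, where

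$$
\begin{aligned}
-\dot P&=\mathbf A^\top P+P\mathbf A+\tilde{\mathbf A}^\top\Delta(P)\tilde{\mathbf A}+G\otimes Q-K^\top\big(H\otimes R+\tilde{\mathbf B}^\top\Delta(P)\tilde{\mathbf B}\big)K,\\
K&=\big(H\otimes R+\tilde{\mathbf B}^\top\Delta(P)\tilde{\mathbf B}\big)^{-1}\big(\mathbf B^\top P+\tilde{\mathbf B}^\top\Delta(P)\tilde{\mathbf A}\big),
\end{aligned}\tag{3}
$$

and $P(T)=G\otimes Q_T$. The solution exists on $[0,T]$ and is positive semidefinite. The map $\Delta$ appears because the noises at different nodes are independent.

Let $\mathfrak A=\mathfrak A(M)$ be the smallest linear space of $n\times n$ matrices that contains $I$ and $M$ and is closed under products and $\Delta$. Let $\mathcal S_d$ be the space of symmetric elements of $\mathfrak A\otimes\mathbb R^{d\times d}$.

**Proposition 1.**

1. *$\mathfrak A$ is closed under transposition.*
2. *If $M$ is walk-regular, then $\mathfrak A$ is spanned by the $\Pi_\lambda$, and $\Delta(\Pi_\lambda)=(m_\lambda/n)I$.*
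3. *The adjacency and Laplacian matrices of a connected regular graph with at most four distinct eigenvalues are walk-regular* [8].

*Proof.* The algebra generated by $M$ and the diagonal elements of $\mathfrak A$ is closed under $\Delta$, so it equals $\mathfrak A$. These generators are symmetric, which gives 1).

If $M$ is walk-regular, the polynomials in $M$ have constant diagonals and are therefore closed under $\Delta$. Taking traces gives 2).

For 3), let the adjacency matrix $M$ have $j\le4$ distinct eigenvalues. The eigenprojection $\mathbf 1\mathbf 1^\top/n$ is a polynomial in $M$ of degree $j-1$. Together with $I,\dots,M^{j-2}$, it spans all polynomials in $M$. Each of these matrices has a constant diagonal. Finally, the Laplacian is a polynomial in $M$. ∎

## IV. The main results: Synthesis and its limits

### A. Finite horizon setup

**Theorem 1.** *Under (A0) and (A1), $P(t)\in\mathcal S_{d_x}$ and $K(t)\in\mathfrak A\otimes\mathbb R^{d_u\times d_x}$. Thus (3) reduces to $\dim\mathcal S_{d_x}$ scalar equations.*

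*If $M$ is walk-regular, then $K(t)=\sum_\lambda\Pi_\lambda\otimes K^\lambda(t)$, where*

$$
\begin{aligned}
-\dot P^\lambda&=A_\lambda^\top P^\lambda+P^\lambda A_\lambda+\tilde A_\lambda^\top\bar P\tilde A_\lambda+q_\lambda Q-(K^\lambda)^\top\big(r_\lambda R+\tilde B_\lambda^\top\bar P\tilde B_\lambda\big)K^\lambda,\\
K^\lambda&=\big(r_\lambda R+\tilde B_\lambda^\top\bar P\tilde B_\lambda\big)^{-1}\big(B_\lambda^\top P^\lambda+\tilde B_\lambda^\top\bar P\tilde A_\lambda\big),\qquad \bar P=\sum_\lambda\frac{m_\lambda}{n}P^\lambda,
\end{aligned}\tag{4}
$$

*and $P^\lambda(T)=q_\lambda Q_T$.*

*Proof.* A matrix algebra containing $I$ contains the inverses of its invertible elements. Hence the right side of (3), where defined, maps $\mathcal S_{d_x}$ into itself. Since $P(T)\in\mathcal S_{d_x}$, the first claim follows from uniqueness of solutions.

In the walk-regular case, $P=\sum_\lambda\Pi_\lambda\otimes P^\lambda$ and $\Delta(P)=I\otimes\bar P$. Substitution in (3) gives (4). ∎

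Without multiplicative noise, (4) reduces to the decoupled equations of [1].

The next theorem shows that Theorem 1 cannot be improved. Its last two parts use the fixed subsystem

$$
dx_i=(x_i^{\mathcal G}+u_i)\,dt+\sigma x_i\,dw_i,\qquad d_x=d_u=d,\quad G=H=I,\quad Q_T=I, \tag{5}
$$

with any fixed $\sigma\ne0$.

**Theorem 2.** *Fix a symmetric matrix $M$ and a horizon $T>0$.*

- **(a)** *Let $\mathcal V$ be a linear space of $n\times n$ matrices. Suppose that $K(t)\in\mathcal V\otimes\mathbb R^{d_u\times d_x}$ on $[0,T]$ for every time-invariant instance of Problem 1, of every subsystem dimension. Then $\mathcal V\supseteq\mathfrak A$.*
- **(b)** *Consider (5) with $d\ge2$. Let $Q(\cdot)$ and $R(\cdot)$ range over the piecewise constant positive definite weights that equal $I$ near $t=0$. The resulting gains $K(0)$ cover a non-empty open subset of $\mathcal S_d$. In particular, they do not all lie in the image of a locally Lipschitz map of fewer than $\dim\mathcal S_d$ real variables.*
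- **(c)** *Consider (5) with $d=1$ and $Q=R=1$, and let $M$ be connected. Then $K(t)$ commutes with $M$ for all $t$ if and only if $M$ is walk-regular.*

*Proof.* Throughout, a prime denotes differentiation in the reversed time $\theta=T-t$.

**(a)** Take $d_u=d_x$, $B=I$, $G=H=I$, $Q=0$, $Q_T=Z\succ0$, $R=S^{-1}\succ0$ and $\tilde A=C$. Let $C$ and $D$ be arbitrary, and set the remaining coefficients to zero. Then

$$
P'=(M\otimes D^\top)P+P(M\otimes D)+(I\otimes C^\top)\Delta(P)(I\otimes C)-P(I\otimes S)P, \tag{6}
$$

with initial value $I\otimes Z$. Since $P=(I\otimes R)K$, every Taylor coefficient $P_j$ of $P$ at $\theta=0$ lies in $\mathcal V\otimes\mathbb R^{d_x\times d_x}$.

Call a word in the letters $Z,S,D,D^\top,C,C^\top$ *admissible* if it is obtained from $Z$ by the rules

$$
w\mapsto D^\top w,\qquad w\mapsto wD,\qquad w\mapsto C^\top wC,\qquad (w_1,w_2)\mapsto w_1Sw_2 .
$$

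Define an $n\times n$ matrix $[w]$ by reading $Z$ and $S$ as $I$, reading $D$ and $D^\top$ as $M$, and reading each matched pair $C^\top\cdots C$ as $\Delta(\cdots)$. This matrix depends only on the word. The set of matrices $[w]$ contains $I$ and $M$ and is closed under products and $\Delta$, so it spans $\mathfrak A$.

Comparing powers of $\theta$ in (6) gives, by induction,

$$
P_j=\sum_w(-1)^{\nu(w)}c_{j,w}\,[w]\otimes w .
$$

Here the sum is finite, $\nu(w)$ counts the letters $S$, and the numbers $c_{j,w}\ge0$ do not depend on the matrices. Each admissible word has $c_{j,w}>0$ for some $j$.

Let $\phi$ be a linear functional that vanishes on $\mathcal V$. Then

$$
\sum_w(-1)^{\nu(w)}c_{j,w}\,\phi([w])\,w=0 . \tag{7}
$$

This identity is polynomial in the matrix entries, so it holds for all $C,D$ and all symmetric $S,Z$. Scaling all the matrices shows that it holds separately for the words of each length.

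Fix an admissible word $w=y_1\cdots y_k$ and take $d_x=k+1$, with basis $e_0,\dots,e_k$. For each letter $y$, put $N_y=\sum_{i:\,y_i=y}e_{i-1}e_i^\top$. Substitute $N_y+(N_{y^\top})^\top$ for $y$, where $S^\top=S$ and $Z^\top=Z$. This substitution respects transposition.

All the substituted matrices are tridiagonal. The $(0,k)$ entry of a word of length $k$ is therefore $1$ if the word is $w$, and $0$ otherwise. Hence (7) gives $\phi([w])=0$. This holds for every $w$ and $\phi$, so $\mathfrak A\subseteq\mathcal V$.

**(b)** We use Krener's theorem [16]. It states that if the Lie algebra of a family of smooth vector fields spans every tangent space, then the set reached from a point by finitely many forward flows, in total time less than $T$, has non-empty interior.

Put $\mathbf M=M\otimes I$. For (5), the Riccati equation is $P'=f_{Q,R}(P)$, where

$$
f_{Q,R}(P)=\mathbf M\circ P+\sigma^2\Delta(P)+I\otimes Q-P(I\otimes R^{-1})P .
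$$

Let $\mathcal L$ be the Lie algebra generated by the fields $(f_{Q,R},1)$ on $\mathcal S_d\times\mathbb R$, with $Q,R\succ0$. Let $\mathcal J$ be the space of those $X\in\mathcal S_d$ for which the constant field $(X,0)$ belongs to $\mathcal L$.

Differences of generators show that $I\otimes S\in\mathcal J$ for every symmetric $S$, and that $(P^2,0)\in\mathcal L$. Let $X,Y\in\mathcal J$. Bracketing $(P^2,0)$ with $(X,0)$ gives $(X\circ P,0)\in\mathcal L$. A second bracket gives $X\circ Y\in\mathcal J$.

Next, bracket $(X,0)$ with $(f_{I,I},1)$ and cancel the term $X\circ P$. This gives $\mathbf M\circ X+\sigma^2\Delta(X)\in\mathcal J$. Taking $X=I$ shows that $\mathbf M\in\mathcal J$. Consequently,

$$
\mathcal J\text{ contains }\mathbf M\text{ and all symmetric }I\otimes S,\text{ and is closed under }\circ\text{ and }\Delta. \tag{8}
$$

We claim that $\mathcal J=\mathcal S_d$. This is the only step that uses $d\ge2$. With $e_{ab}$ the $d\times d$ matrix units, define

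$$
\mathcal D=\{X:X\otimes e_{11}\in\mathcal J\},\qquad
\mathcal O=\{Y:Y\otimes e_{12}+Y^\top\otimes e_{21}\in\mathcal J\}.
$$

By (8), $\mathcal D$ contains $I$ and $M$ and is closed under $\Delta$, and $I\in\mathcal O$. The product $\circ$ gives $\mathcal D\mathcal O\subseteq\mathcal O$. Hence the algebra $\mathfrak B$ generated by $\mathcal D$ lies in $\mathcal O$.

For $Y\in\mathcal O$, take the product $\circ$ with $I\otimes(e_{12}+e_{21})$ and multiply on both sides by $I\otimes e_{11}$. This gives $Y+Y^\top\in\mathcal D$, and hence $\Delta(Y)\in\mathcal D$. So $\mathfrak B$ is closed under $\Delta$ and contains $\mathfrak A$.

Thus $\mathfrak A\subseteq\mathcal O$, and the symmetric elements of $\mathfrak A$ lie in $\mathcal D$. Conjugation by the matrices $I\otimes S$, with $S$ a transposition, moves these blocks to every position. This proves the claim.

It follows that $\mathcal L$ spans every tangent space of $\mathcal S_d\times\mathbb R$. By Krener's theorem, for some $\theta_0<T$ the values of $P$ at reversed time $\theta_0$ cover an open set. Use $Q=R=I$ for the remaining time. This flow is a diffeomorphism onto its image, so the values of $P$ at $t=0$ also cover an open set. At $t=0$ we have $K=P$.

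Finally, the image of a locally Lipschitz map of fewer than $\dim\mathcal S_d$ variables has measure zero in $\mathcal S_d$.

**(c)** Sufficiency follows from Theorem 1. For necessity, note that $K=P$ and

$$
P'=MP+PM+\sigma^2\Delta(P)+I-P^2 .
$$

If $P$ commutes with $M$ at all times, then so does $\Delta(P)$. A diagonal matrix that commutes with a connected matrix is a multiple of $I$.

The Taylor coefficients of $P$ are therefore $p_j(M)$, where $p_0=1$ and

$$
(j+1)p_{j+1}(\lambda)=2\lambda p_j(\lambda)-\sum_{i=0}^jp_i(\lambda)p_{j-i}(\lambda)+\text{constant}.
$$

By induction, $p_j$ has degree exactly $j$. Each $p_j(M)$ has a constant diagonal, so each $M^j$ does too. ∎

**Remark 1.** Part (b) applies to any synthesis that integrates a differential equation driven by the weights and reads the gain from its state through a locally Lipschitz map. The equation need not be of Riccati type, and it may depend on $M$ in any way.

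For $\sigma=0$, the same proof applies to the space of matrices $\sum_\lambda\Pi_\lambda\otimes P^\lambda$ with $P^\lambda$ symmetric. So one Riccati equation per distinct eigenvalue, as in [1], is also minimal in this sense.

By Proposition 1 and Theorem 1, a connected regular graph with at most four distinct eigenvalues needs at most four small Riccati equations, whatever its size. One more eigenvalue can remove all savings.

**Theorem 3.** *Let $s\ge8$ be a power of two and $n=s^3(s-1)$. There are two connected regular graphs on $n$ nodes, with adjacency matrices $M_0$ and $M_1$, such that:*

1. *$M_0$ and $M_1$ have the same five distinct eigenvalues, with the same multiplicities.*
2. *$M_0$ is walk-regular, so the five equations (4) solve Problem 1.*
3. *$\mathfrak A(M_1)=\mathbb R^{n\times n}$. For $M_1$, Theorem 2(b) holds for every $d\ge1$, with $\mathcal S_d$ the space of all symmetric $nd\times nd$ matrices.*

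*The same statements hold for the two Laplacian matrices.*

The construction and proof are in Section V-A.

### B. Infinite horizon setup

Let $\eta_\lambda$ be the sum of the real parts of the unstable eigenvalues of $A_\lambda$, and let $\eta=\sum_\lambda m_\lambda\eta_\lambda$.

**Theorem 4.** *For the system (2) under (A2),*

$$
\frac{1}{2\max_i\sum_\lambda(\Pi_\lambda)_{ii}\,\eta_\lambda}\;\le\;\sigma^2_{\rm spec}\;\le\;\sigma^2_{\rm opt}\;\le\;\frac n{2\eta}. \tag{9}
$$

*Hence the ratio $\sigma^2_{\rm opt}/\sigma^2_{\rm spec}$ is at most $n$, and it equals $1$ if $M$ is walk-regular. Moreover, with scalar subsystems:*

1. *For every $n\ge2$, positive coupling matrices of rank one give ratios arbitrarily close to $n$.*
2. *For infinitely many $n$, a connected regular graph with five distinct eigenvalues gives a ratio of at least $\sqrt n/8$.*

For a gain $K$ such that $\mathbf A_K=\mathbf A-\mathbf BK$ is Hurwitz, define the $n\times n$ matrices

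$$
Y(t)=Ke^{\mathbf A_Kt}\mathbf B,\qquad \Gamma_{ij}=\int_0^\infty Y_{ij}(t)^2\,dt .
$$

The next lemma collects two known facts [12]–[14]. We include their short proofs.

**Lemma 1.** *Assume (A2).*

1. *$K$ stabilizes (2) in mean square if and only if $\mathbf A_K$ is Hurwitz and $\sigma^2\rho(\Gamma)<1$.*
2. *For positive $r_1,\dots,r_n$, the minimum of $\sum_{i,j}(r_i/r_j)\Gamma_{ij}$ over the gains with $\mathbf A_K$ Hurwitz is $2\eta$.*

*Proof.* Let $b_i$ be the columns of $\mathbf B$ and $k_i$ the rows of $K$. Mean-square stability is equivalent [17] to the existence of $X\succ0$ with

$$
\mathbf A_K^\top X+X\mathbf A_K+\sigma^2\sum_i(b_i^\top Xb_i)\,k_i^\top k_i\prec0 .
$$

Given such an $X$, the matrix $\mathbf A_K$ is Hurwitz. Put $r_i=b_i^\top Xb_i>0$. Integrating along $e^{\mathbf A_Kt}b_j$ gives $\sigma^2\sum_ir_i\Gamma_{ij}<r_j$ for all $j$. Since $\Gamma$ is non-negative, a positive vector with this property exists exactly when $\sigma^2\rho(\Gamma)<1$.

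Conversely, given such a vector, solve $\mathbf A_K^\top X+X\mathbf A_K=-\sigma^2\sum_ir_ik_i^\top k_i-\epsilon I$. For small $\epsilon>0$ we have $b_j^\top Xb_j<r_j$, so $X$ satisfies the inequality. This proves 1).

For 2), put $\Lambda=\operatorname{diag}(r)$ and let $X$ be the stabilizing solution of $\mathbf A^\top X+X\mathbf A=X\mathbf B\Lambda^{-1}\mathbf B^\top X$. Completing the square gives $\sum_ir_i\Gamma_{ij}\ge b_j^\top Xb_j$, with equality for $K=\Lambda^{-1}\mathbf B^\top X$.

The Hamiltonian matrix of this equation is block triangular. So this gain reflects the unstable eigenvalues of $\mathbf A$ and keeps the others. Hence $\sum_jb_j^\top Xb_j/r_j=\operatorname{tr}\mathbf A-\operatorname{tr}\mathbf A_K=2\eta$. ∎

*Proof of Theorem 4.* For every $\rho'>\rho(\Gamma)$ there is a positive vector $r$ with $\Gamma^\top r\le\rho'r$. Lemma 1 gives $n\rho'\ge2\eta$, which proves the upper bound in (9).

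For the lower bound, apply part 2) of Lemma 1 to each single system $(A_\lambda,B)$. It gives a stabilizing gain $K^\lambda$ whose scalar response $y_\lambda$ has $\int y_\lambda^2=2\eta_\lambda$. For the resulting spectral gain, $Y=\sum_\lambda y_\lambda\Pi_\lambda$. The $j$th column of $\Gamma$ then sums to $2\sum_\lambda(\Pi_\lambda)_{jj}\eta_\lambda$, and $\rho(\Gamma)$ is at most the largest column sum.

The $n$ numbers $\sum_\lambda(\Pi_\lambda)_{jj}\eta_\lambda$ are non-negative and add up to $\eta$. They are equal if $M$ is walk-regular. This gives the two statements about the ratio. Claims 1) and 2) are proved in Section V-B. ∎

### C. Remarks on the information structure

On a walk-regular graph, node $i$ needs only the vectors $\sum_j(\Pi_\lambda)_{ij}x_j$. So the closed-loop implementations of [1] remain valid.

In general, suppose that node $i$ applies local gains to fixed combinations $\sum_jc_jx_j$, chosen from the graph alone, and that this is optimal for all time-invariant instances. Apply Theorem 2(a) to the space of matrices whose $i$th row lies in the span of the vectors $c$. It shows that this span contains the $i$th row of every element of $\mathfrak A$. For $M_1$, every node therefore needs $n$ combinations, which is the entire state.

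## V. Examples

### A. Two graphs with the same five eigenvalues

Let $\mathbb F$ be the field with $s=2^p$ elements, $p\ge3$, and let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be its trace. A *codeword* is a function from $\mathbb F^*=\mathbb F\setminus\{0\}$ to $\mathbb F_2$. Let $\varepsilon$ be the codeword that equals $1$ only at $z=1$, and define

$$
C_1=\{z\mapsto\operatorname{Tr}(yz):y\in\mathbb F\},\quad C_2=\{z\mapsto\operatorname{Tr}(y/z):y\in\mathbb F\},\quad V=C_1\cup(C_2+\varepsilon).
$$

**Lemma 2.**

- **(P1)** *$|V|=2s$. For distinct $z,z'\in\mathbb F^*$, the pair $(\alpha(z),\alpha(z'))$ takes each of its four values for exactly $s/2$ codewords $\alpha\in V$.*
- **(P2)** *If $\alpha,\beta\in V$ and $\alpha+\beta=\varepsilon$, then $\{\alpha,\beta\}=\{0,\varepsilon\}$.*

*Proof.* The codewords in $C_1$ and $C_2$ have weight $0$ or $s/2$, which is even. So the two parts of $V$ are disjoint. Distinct non-zero elements of $\mathbb F$ are independent over $\mathbb F_2$, and the trace form is non-degenerate. Thus the pair in (P1) is uniformly distributed on each part.

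By parity, (P2) reduces to $C_1\cap C_2=\{0\}$. The functions $z^j$ on $\mathbb F^*$, with $j$ taken modulo $s-1$, are linearly independent over $\mathbb F$. Codewords in $C_1$ use the exponents $2^i$, and those in $C_2$ use the exponents $-2^i$. Modulo $s-1$, the latter have $p-1\ge2$ non-zero binary digits. So the two sets of exponents are disjoint. ∎

Enumerate $\mathbb F$ as $a_1,\dots,a_s$ so that $a_{j+s/2}=a_j+1$ for $j\le s/2$. Form a tree from the path $a_1a_2\cdots a_{s-1}$ and the edge $a_3a_s$. Let $\tau$ be its adjacency matrix. Then $\tau_{a,a}=\tau_{a,a+1}=0$ for every $a$.

For $\kappa\in\{0,1\}$, define a graph $\mathcal H_\kappa$ on $\mathbb F\times V$ by

$$
(a,\alpha)\sim(b,\beta)\iff z:=a+b+\kappa\ne0\ \text{ and }\ \alpha(z)+\beta(z)+\tau_{ab}=1\ \text{ in }\mathbb F_2. \tag{10}
$$

We call $\{a\}\times V$ *fiber $a$*. The graph has no loops. By (P1), a vertex in fiber $a$ has $s$ neighbors in each fiber other than $a+\kappa$. So $\mathcal H_\kappa$ is regular of degree $k=s(s-1)$ and has $n=s^3(s-1)$ edges.

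Let $M_\kappa$ be the adjacency matrix of the line graph of $\mathcal H_\kappa$. Its nodes are the edges of $\mathcal H_\kappa$, and two nodes are adjacent when they share an end. If $W$ is the adjacency matrix of $\mathcal H_\kappa$ and $N$ is its vertex–edge incidence matrix, then

$$
NN^\top=W+kI,\qquad N^\top N=M_\kappa+2I. \tag{11}
$$

Let $\mu(e)$ be the number of common neighbors of the ends of an edge $e$. Counting triangles in the line graph gives

$$
(M_\kappa^3)_{ee}=2(k-1)(k-2)+2\mu(e). \tag{12}
$$

**Proposition 2.** *Let $\mathcal J$ be a linear space of symmetric $n\times n$ matrices that contains $I$ and $M_1$ and is closed under $\circ$ and $\Delta$. Then $\mathcal J$ contains every symmetric $n\times n$ matrix.*

The proof is given in the Appendix.

*Proof of Theorem 3.* Put $\chi_z(\alpha)=(-1)^{\alpha(z)}$. By (P1), the $s$ vectors $\mathbf 1$ and $\chi_z$, $z\in\mathbb F^*$, are orthogonal in $\mathbb R^V$. With $z=a+b+\kappa$, the $(a,b)$ block of $W$ is zero if $z=0$. Otherwise it equals

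$$
\tfrac12\big(\mathbf 1\mathbf 1^\top-(-1)^{\tau_{ab}}\chi_z\chi_z^\top\big).
$$

Consequently:

- On the span of the $e_a\otimes\mathbf 1$, $W$ acts as $s(\mathbf 1\mathbf 1^\top-U)$, where $U$ is the permutation $a\mapsto a+\kappa$. It has the simple eigenvalue $k$ there, and its other eigenvalues are $\pm s$.
- On the span of the $e_a\otimes\chi_z$, $W$ acts as $s$ times a symmetric signed permutation. Its eigenvalues there are $\pm s$.
- On the orthogonal complement of these spaces, which has dimension $s^2$, $W$ vanishes.

Since $\operatorname{tr}W=0$, the multiplicities of $s$ and $-s$ are $(s^2-s)/2$ and $(s^2+s-2)/2$. So the spectrum of $W$ does not depend on $\kappa$. As $k$ is simple, $\mathcal H_\kappa$ and its line graph are connected.

By (11), both line graphs are regular of degree $2k-2$ and have the eigenvalues

$$
2k-2,\qquad k+s-2,\qquad k-2,\qquad k-s-2,\qquad -2,
$$

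with the same multiplicities. This proves 1).

In $\mathcal H_0$, every edge joins two different fibers. By (P1), its ends have $s/2$ common neighbors in each of the other $s-2$ fibers, and they have none in their own. By (12), $M_0^3$ has a constant diagonal. As in Proposition 1, the matrices $I,M_0,M_0^2,M_0^3,\mathbf 1\mathbf 1^\top$ span all polynomials in $M_0$. This proves 2).

Apply Proposition 2 to the symmetric elements of $\mathfrak A(M_1)$. Symmetric matrices generate $\mathbb R^{n\times n}$, so $\mathfrak A(M_1)$ is the full algebra. For $d=1$, Proposition 2 and (8) give $\mathcal J=\mathcal S_1$, and the rest of the proof of Theorem 2(b) applies unchanged. This proves 3).

The Laplacians are $(2k-2)I-M_\kappa$, so the same arguments apply to them. ∎

**Remark 2.** For weighted graphs, low rank does not help either. Let $M=vv^\top$, where the $|v_i|$ are distinct and non-zero. Then $\Delta(M)$ generates all diagonal matrices, and $\mathfrak A(M)=\mathbb R^{n\times n}$.

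### B. Networks on which spectral gains tolerate little noise

**Lemma 3.** *Consider (2) with $d_x=1$ and $B=1$. Suppose that $\mathbf A$ has the simple eigenvalue $1$ and that its other eigenvalues are negative. Suppose that the corresponding eigenvector $v$ equals $1$ on a set $S$ of $n_1$ nodes, and equals $\beta\ne0$ on the other $n_2$ nodes, with $n_1,n_2\ge1$. Then*

$$
\sigma^2_{\rm opt}=\frac n2,\qquad \sigma^2_{\rm spec}\le\frac{n_1}2\Big(1+|\beta|\,(n_2/n_1)^{3/4}\Big)^2 .
$$

*Proof.* Take $K_{ij}=2v_j/(nv_i)$. Then $v^\top\mathbf A_K=-v^\top$, and $K$ vanishes on $v^\perp$. So $\mathbf A_K$ is Hurwitz and $Y(t)=e^{-t}K$. The matrix $\Gamma_{ij}=2v_j^2/(n^2v_i^2)$ has rank one and spectral radius $2/n$. With Lemma 1 and (9), this gives $\sigma^2_{\rm opt}=n/2$.

Now let $K$ be spectral, with $\mathbf A_K$ Hurwitz. Then $Y(t)$ and $\Gamma$ are symmetric. Also $Y(t)v=y(t)v$, where $\|y\|_{L^2}^2\ge2$ by Lemma 1 applied to the unstable mode. For any set $U$ of nodes, the Cauchy–Schwarz inequality gives

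$$
\|\mathbf 1_S^\top Y\mathbf 1_U\|_{L^2}^2\le n_1|U|\;\mathbf 1_S^\top\Gamma\mathbf 1_U\le(n_1|U|)^{3/2}\rho(\Gamma).
$$

Summing the identity $Yv=yv$ over $S$ therefore yields

$$
\sqrt2\,n_1\le\rho(\Gamma)^{1/2}\big(n_1^{3/2}+|\beta|(n_1n_2)^{3/4}\big).
$$

The bound now follows from part 1) of Lemma 1. ∎

**Example 1 (rank one).** Let $v=(1,\beta,\dots,\beta)^\top$ with $\beta>0$. Take $M=vv^\top/\|v\|^2$, $A=-1$ and $D=2$. Lemma 3 applies with $n_1=1$. As $\beta\to0$, the bound on $\sigma^2_{\rm spec}$ tends to $1/2$, while $\sigma^2_{\rm opt}=n/2$. This proves claim 1) of Theorem 4.

**Example 2 (five eigenvalues).** Let $\ell\ge2$. Take the $n_2=\ell^2$ cells of an $\ell\times\ell$ array, and join two cells when they share neither a row nor a column. Add $n_1=2\ell-1$ mutually non-adjacent nodes, each joined to every cell.

The resulting graph is connected and regular of degree $\ell^2$. The adjacency matrix among the cells is $(\mathbf 1\mathbf 1^\top-I)\otimes(\mathbf 1\mathbf 1^\top-I)$. Vectors that sum to zero on each of the two parts give the eigenvalues $1$, $0$ and $-(\ell-1)$. Vectors that are constant on each part give the simple eigenvalues $\ell^2$ and $-(2\ell-1)$. The last eigenvector equals $1$ on the added nodes and $\beta=-n_1/n_2$ on the cells.

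Take $A=-3$ and $D=-4/(2\ell-1)$. Lemma 3 applies. Since $n_1\le n_2$, it gives $\sigma^2_{\rm spec}\le2n_1\le4\sqrt n$, whereas $\sigma^2_{\rm opt}=n/2$. This proves claim 2) of Theorem 4.

## VI. Conclusion

With local multiplicative noise, the size of the exact synthesis problem is set by the algebra $\mathfrak A(M)$. On connected networks, the optimal gain keeps the spectral form of [1] for all subsystems exactly when $M$ is walk-regular. This covers all connected regular graphs with at most four distinct eigenvalues. With five eigenvalues, one spectrum is compatible both with five small Riccati equations and with no reduction at all.

The lower bounds in Theorems 2(a), 2(b) and 3 concern exact gains, and they use either large subsystems or time-varying weights. We have not shown that scalar time-invariant problems alone force the full dimension. The largest possible ratio in Theorem 4 over regular graphs with five eigenvalues also remains open.

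## Appendix: Proof of Proposition 2

### A. Preliminary properties

We work with $\mathcal H_1$ and write $M=M_1$. The indicator of a single vertex or edge $y$ is $\delta_y$, and the indicator of fiber $a$ is $\mathbf 1_a$. Products of functions are pointwise. Define a space of edge functions and a space of vertex functions by

$$
\mathcal F=\{f:\operatorname{diag}(f)\in\mathcal J\},\qquad \mathcal U=\{\varphi:N^\top\varphi\in\mathcal F\}.
$$

Note that $(N^\top\varphi)(uv)=\varphi(u)+\varphi(v)$. These spaces have the following properties.

- **(P3)** $\mathcal F$ contains the constants and is closed under products. By interpolation, it contains the indicator of every level set of each of its elements.
- **(P4)** $M\mathcal F\subseteq\mathcal F$, because $\Delta(M\operatorname{diag}(f)M)=\operatorname{diag}(Mf)$. Also $\mu\in\mathcal F$, by (12).
- **(P5)** $N\mathcal F\subseteq\mathcal U$ and $W\mathcal U\subseteq\mathcal U$, by (11) and (P4).

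We show that $\mathcal F$ contains every $\delta_e$.

### B. Separation of the edges

*Step 1: one marked edge in each fiber.* By (10), the vertices $(a,0)$ and $(a,\varepsilon)$ are adjacent. Call these vertices, and the edge $\omega_a$ between them, *marked*.

By (P1), an edge between different fibers has $\mu=(s-2)s/2$. An edge between $(a,\alpha)$ and $(a,\beta)$ has $\alpha(1)\ne\beta(1)$ and

$$
\mu=s\,\big|\{z\in\mathbb F^*:\alpha(z)=\beta(z)\}\big| .
$$

By (P2), $\mu=s(s-2)$ exactly on the marked edges. Their indicator therefore belongs to $\mathcal F$.

*Step 2: separating the marked edges.* For $a\ne b$, exactly $4\tau_{ab}$ edges meet both $\omega_a$ and $\omega_b$. So the restriction of $M^2$ to the marked edges is $(2k-2)I+4\tau$.

Identify the functions in $\mathcal F$ supported on the marked edges with functions on the tree. They form an algebra that contains $\mathbf 1$ and is invariant under $\tau$.

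This algebra contains the degree function $\tau\mathbf 1$. Hence it contains $\delta_{a_3}$ and the indicator of the three leaves. Multiplying the latter by $\tau\delta_{a_3}$ and by $\tau^2\delta_{a_3}$ gives $\delta_{a_s}$ and $\delta_{a_1}$, respectively. Starting from $\delta_{a_1}$, repeatedly apply $\tau$ and subtract the indicators already obtained. This gives $\delta_{a_2},\dots,\delta_{a_{s-1}}$. Thus $\delta_{\omega_a}\in\mathcal F$ for every $a$.

*Step 3: recovering the coordinates.* Call fibers $a$ and $c$ *linked* if $c\notin\{a,a+1\}$. By (P5), $\mathcal U$ contains

$$
\pi_c=\delta_{(c,0)}+\delta_{(c,\varepsilon)}\qquad\text{and}\qquad \varphi_c=W\pi_c .
$$

By (10), $\varphi_c$ equals $1$ on fiber $c$ and $0$ on fiber $c+1$. On a fiber $a$ linked to $c$,

$$
\varphi_c(a,\alpha)=\begin{cases}2,&\alpha(a+c+1)+\tau_{ac}=1,\\0,&\text{otherwise.}\end{cases} \tag{13}
$$

Thus $N^\top\varphi_a$ is odd exactly on the edges with one end in fiber $a$. By (P3), for linked $a$ and $b$, the indicator $\xi_{ab}$ of the edges between these fibers belongs to $\mathcal F$.

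If $a,b,c$ are pairwise linked, then

$$
N\xi_{ab}=s(\mathbf 1_a+\mathbf 1_b),\qquad N\big(\xi_{ab}\cdot N^\top\varphi_c\big)=s(\varphi_c+1)(\mathbf 1_a+\mathbf 1_b). \tag{14}
$$

To check the second identity, take a vertex in fiber $a$. Its $s$ neighbors in fiber $b$ are specified by the coordinate $a+b+1$. On that fiber, $\varphi_c$ depends on the different coordinate $b+c+1$. By (P1), $\varphi_c$ sums to $s$ over these neighbors. The same argument applies to a vertex in fiber $b$.

Both functions in (14) lie in $\mathcal U$. Given linked $a$ and $c$, choose $b$ and $b'$ so that $a,b,b',c$ are pairwise linked. This is possible because $s\ge8$. From

$$
2\cdot\mathbf 1_a=(\mathbf 1_a+\mathbf 1_b)+(\mathbf 1_a+\mathbf 1_{b'})-(\mathbf 1_b+\mathbf 1_{b'})
$$

we obtain $\mathbf 1_a\in\mathcal U$ and $\varphi_c\mathbf 1_a\in\mathcal U$. By (13), $\mathcal U$ contains the indicator of $\{(a,\alpha):\alpha(z)=1\}$ for every $a$ and every $z\notin\{0,1\}$.

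*Step 4: separating the vertices.* Consider an edge between different fibers. By Step 3, the values of the functions in $\mathcal F$ on this edge determine its two fibers. They also determine the codewords of both ends, except at the coordinate $z=1$. If both ends are unmarked, (P2) shows that these data determine the edge. For such an edge $uv$, (P3) gives $\delta_{uv}\in\mathcal F$, and so $\delta_u+\delta_v\in\mathcal U$.

Every unmarked vertex $u$ lies in a triangle of such edges. Indeed, take three pairwise linked fibers, the first containing $u$. Choose an unmarked neighbor of $u$ in the second. The two vertices have $s/2\ge4$ common neighbors in the third, of which at most two are marked. Adding two sides of this triangle and subtracting the third gives $\delta_u\in\mathcal U$.

Now let $u$ be an unmarked vertex in fiber $a$. It is adjacent to exactly one marked vertex of fiber $a$. In every other fiber, it is adjacent to both marked vertices or to neither. Subtract from $W\delta_u\in\mathcal U$ the indicators of its unmarked neighbors and the appropriate functions $\pi_b$. What remains is the indicator of one marked vertex of fiber $a$. Subtracting this from $\pi_a$ gives the other.

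Hence $\mathcal U$ contains every $\delta_u$, and $\mathcal F$ contains every $\delta_{uv}=(N^\top\delta_u)(N^\top\delta_v)$.

### C. Completion of the proof

Let $E_{ef}$ be the $n\times n$ matrix units. We have shown that every $E_{ee}$ lies in $\mathcal J$. For adjacent nodes $e,f$ of the line graph,

$$
E_{ef}+E_{fe}=E_{ee}ME_{ff}+E_{ff}ME_{ee}\in\mathcal J .
$$

For distinct $e,f,g$, we have $(E_{ef}+E_{fe})\circ(E_{fg}+E_{gf})=E_{eg}+E_{ge}$. Since the line graph is connected, $\mathcal J$ contains $E_{eg}+E_{ge}$ for all $e$ and $g$. These matrices span the symmetric matrices. ∎
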